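\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\LLR}{\mathsf{LLR}}
\newcommand{\Rev}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sizing Storage from Decay Rates Alone: A Sharp Bound on the Ambiguity for Generic Reversible Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deulkar, Nair and Kulkarni size the battery attached to a renewable source from the rate at which the loss of load probability decays with capacity, under a reversible Markov model. The pre-factor of this decay is left undetermined. We ask how much could be gained by knowing the decay rate at every constant demand. For almost every reversible source with $N\ge3$ states and distinct generation levels, these rates are shared by at most $2^{(N-1)(N-2)/2}$ reversible $N$-state sources, no two of which have the same pre-factor function. Our main result is that, for any choice of distinct levels, this bound is attained on an open set of sources. The indistinguishable sources are indexed by the graphs on $N-1$ vertices. For suitable small reliability targets, each of $N-2$ edges decides, in its own range of demands, whether the battery needed is zero or at least a fixed fraction of the large deviations estimate. Finally, allowing levels to repeat, we construct $81$-state sources that also share their marginal distribution and autocorrelation, and whose battery requirements differ by an arbitrarily large factor.
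\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} wind farm that must serve a load reliably needs storage, and its planner needs a simple rule for how much. Deulkar, Nair and Kulkarni \cite{DNK} supply one. They model net generation by a reversible Markov chain and show that, when mean generation exceeds mean demand, the loss of load probability ($\LOLP$) decays exponentially in the battery capacity at a rate $\lambda$. For a target $\delta$, they propose the capacity $\log(1/\delta)/\lambda$. This rule ignores the pre-factor $c$ in $\LOLP\approx ce^{-\lambda b}$, which causes an error of about $40\%$ at $\delta=10^{-3}$ in their case study.

Can the rule be improved without leaving large deviations theory? There are reasons to want this. As a function of the demand, $\lambda$ carries the same information as the effective bandwidth of the source \cite{EM,KWC}, which adds over independent sources and can be estimated without fitting a model \cite{Duffield}. So suppose that we know $\lambda$ at every demand. Does this determine the pre-factor? If not, how many candidates remain, and how different are the batteries they need?

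With no limit on the number of states, the first answer is known to be negative. The sum of $n$ independent copies of a source has the same decay rates as one copy that is scaled up and sped up by $n$, while its pre-factor can be exponentially small in $n$ \cite{CLW}. But the model fitted in \cite{DNK} has a fixed number $N$ of states, each with its own generation level. For reversible models of this kind, the decay rates typically impose as many equations as there are parameters. One could therefore hope to recover the whole model from them, outside a few exceptional cases.

We determine how far this hope is justified. Put $\gamma=(N-1)(N-2)/2$. For almost every reversible source with $N\ge3$ distinct levels, at most $2^\gamma$ reversible $N$-state sources have its decay rates, and their pre-factor functions all differ (Theorem~\ref{thm:upper}). This count comes from the theory of determinantal representations of plane curves \cite{Dixon,Vinnikov,HV,PSV}, which counts real symmetric matrices with entries of either sign. Our main result (Theorem~\ref{thm:lower}) is that all $2^\gamma$ of these matrices can describe Markov chains at once. This happens on an open set, for any distinct levels, and for suitable small targets some of the chains need no battery where others need a fixed fraction of $\log(1/\delta)/\lambda$. Thus, in the generic reversible case, the decay rates omit at most $\gamma$ bits, and this bound cannot be lowered. We also show that when levels may repeat, adding the marginal distribution and the autocorrelation to the data does not determine the battery size within any factor (Theorem~\ref{thm:marginal}).\footnote{Hajek and He \cite{HH} studied how much queueing behavior can vary when only the mean and the autocorrelation are fixed. Pemmasani \cite{Pemmasani} recently studied which chains share the law of their occupation times, a much richer datum than ours. Bounds on the pre-factor, such as those of \cite{CPS}, use the model itself and not only its decay rates.}

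Section~\ref{sec:model} sets up the model and works out an example with three states. Section~\ref{sec:main} states the results and gives the main construction. Section~\ref{sec:case} illustrates them numerically and for the twenty levels used in \cite{DNK}. The remaining proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}

A \emph{source} consists of an irreducible continuous-time Markov chain on $S=\{1,\dots,N\}$, with rate matrix $Q$ and invariant distribution $\pi$, and a generation level $g_i$ for each state. We write $G=\diag(g_i)$, $q_i=-Q_{ii}$ and $m=\sum_i\pi_ig_i$. The demand is a constant $d$ different from every level, and $R=G-dI$. A battery of capacity $b$ absorbs any surplus until it is full and covers any deficit until it is empty.

Let $F_i(x)$ be the stationary probability that the chain is in state $i$ and the battery holds at most $x$. On $(0,b)$, the vector $F$ solves \cite{Mitra,DNK}
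\begin{equation}\label{eq:ode}
\begin{gathered}
F'(x)=R^{-1}Q^\top F(x),\\
F_i(0)=0\ \text{ if }g_i>d,\qquad F_i(b)=\pi_i\ \text{ if }g_i<d.
\end{gathered}
\end{equation}
Then $\LOLP(b,d)=\sum_{g_i<d}F_i(0)$, and the capacity required for a target $\delta$ is
\[
B(\delta,d)=\inf\{b>0:\LOLP(b,d)\le\delta\}.
\]
Load is lost only in deficit states, and a stay of length $b/(d-g_k)$ in a deficit state $k$ empties the battery. Hence, whenever $g_k<d$,
\begin{equation}\label{eq:elementary}
\pi_k\,e^{-q_kb/(d-g_k)}\le\LOLP(b,d)\le\sum_{g_i<d}\pi_i.
\end{equation}

Let $\Lambda(\theta)$ be the Perron eigenvalue of $Q+\theta G$. This convex function is the scaled cumulant generating function of the energy generated, and $\Lambda'(0)=m$. For $\min_ig_i<d<m$, the \emph{decay rate} $\lambda(d)$ is the positive root of
\begin{equation}\label{eq:lambda}
\Lambda(-s)+sd=0.
\end{equation}
The left side is negative exactly for $0<s<\lambda(d)$. So $\lambda(d)$ is the smallest positive eigenvalue of $R^{-1}Q^\top$, which is the decay rate in \cite[Theorem~2]{DNK}.

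We call two sources \emph{twins} if they have the same $\Lambda$, and we count a source among its own twins. Twins have the same mean and the same decay rate at every demand. They remain twins when the same independent source, or random demand, is added to both. For a square matrix $A$, define
\[
f_A(\theta,\eta)=\det(\eta I-\theta G-A).
\]
Since $\Lambda(\theta)$ is the largest real root of $f_Q(\theta,\cdot)$, sources with the same polynomial are twins. For such sources the entire spectrum of $R^{-1}Q^\top$ agrees, at every demand.

Given $N\ge3$ and levels $g_1<\dots<g_N$, let $\Rev$ be the set of irreducible reversible rate matrices on $S$. The \emph{symmetrization} of $Q\in\Rev$ is the symmetric matrix $A_{ij}=\sqrt{\pi_i/\pi_j}\,Q_{ij}$. It has nonnegative off-diagonal entries and largest eigenvalue $0$, and $f_A=f_Q$. Conversely, an irreducible symmetric matrix with these two properties is the symmetrization of exactly one $Q\in\Rev$. If $\psi$ is its Perron vector, then
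\begin{equation}\label{eq:doob}
Q_{ij}=A_{ij}\psi_j/\psi_i,\qquad \pi_i\propto\psi_i^2.
\end{equation}

Finally, we call $Q\in\Rev$ \emph{regular} if $f_Q$ and its two partial derivatives have no common zero in $\mathbb C^2$. The phrase ``almost every $Q\in\Rev$'' refers to Lebesgue measure on symmetrizations, taken modulo multiples of $I$.

\subsection{Three state example}\label{sec:example}

Take levels $(0,1,\ell)$ with $\ell>1$, and positive rates satisfying $\ell q_2=(\ell-1)q_1+q_3$. Let $\alpha,\alpha'\in(0,1)$ satisfy $\alpha'q_3=\ell\alpha q_2$, and set
\begin{align*}
Q&=\begin{bmatrix}-q_1&q_1&0\\ \alpha q_2&-q_2&(1-\alpha)q_2\\0&q_3&-q_3\end{bmatrix},\\
Q'&=\begin{bmatrix}-q_1&0&q_1\\0&-q_2&q_2\\ \alpha'q_3&(1-\alpha')q_3&-q_3\end{bmatrix}.
\end{align*}
The first source reaches zero through the middle level, and the second drops to zero from the top. Both transition graphs are paths, so both sources are reversible, with
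\[
\pi\propto\Big(\frac{\alpha}{q_1},\frac1{q_2},\frac{1-\alpha}{q_3}\Big),\qquad
\pi'\propto\Big(\frac{\alpha'}{q_1},\frac{1-\alpha'}{q_2},\frac1{q_3}\Big).
\]
Writing $y_i=\eta-\theta g_i+q_i$, we have
\begin{align*}
f_Q&=y_1y_2y_3-\alpha q_1q_2y_3-(1-\alpha)q_2q_3y_1,\\
f_{Q'}&=y_1y_2y_3-\alpha'q_1q_3y_2-(1-\alpha')q_2q_3y_1.
\end{align*}
Substituting $\ell y_2=(\ell-1)y_1+y_3$ in the middle term of $f_{Q'}$ gives $f_{Q'}=f_Q$. So the two sources are twins.

Now take $\ell=n^2$, $q_i=1+g_i/n$ and $\alpha'=n\alpha=1-1/n$, and fix $d,\delta\in(0,1)$. As $n\to\infty$, we have $\pi_1\to0$ and $\pi_1'\to1$. For fixed $0<s<1/d$, the positive vector $v=(2/(1-sd),1,1)^\top$ satisfies $(Q'-sR)v<0$ when $n$ is large. Hence $\liminf\lambda(d)\ge1/d$. By \eqref{eq:elementary}, for large $n$,
\[
B(\delta,d)=0,\qquad B'(\delta,d)\ge(1-o(1))\,\frac{\log(1/\delta)}{\lambda(d)}.
\]
One twin needs essentially all of the capacity prescribed in \cite{DNK}, and the other needs none.

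\section{Limits of Sizing from Decay Rates}\label{sec:main}

The example relies on an exact relation among the $q_i$, so it might be a coincidence that any perturbation destroys. We first bound the number of twins of a typical source, and then show that the bound is attained robustly. Recall that $\gamma=(N-1)(N-2)/2$.

\subsection{Upper bound: Finitely many twins}

\begin{theorem}\label{thm:upper}
Fix $N\ge3$ and $g_1<\dots<g_N$. The regular matrices form an open dense subset of $\Rev$ of full measure. If $Q$ is regular, the following hold.
\begin{enumerate}
\item[(a)] Any source with at most $N$ states that has the decay rate of $Q$ at $N^2$ distinct demands has exactly $N$ states and the same polynomial as $Q$. After relabeling, it has the same $g_i$ and $q_i$.
\item[(b)] $Q$ has at most $2^\gamma$ twins in $\Rev$.
\item[(c)] For $g_1<d<\min(g_2,m)$, each of these twins has a pre-factor
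\[
c(d)=\lim_{b\to\infty}e^{\lambda(d)b}\,\LOLP(b,d)\in(0,\infty).
\]
The pre-factors of two different twins agree at fewer than $N(N-1)$ such demands.
\end{enumerate}
\end{theorem}

For a regular source, then, the decay rates and $\gamma$ further bits determine the $\LOLP$ at every capacity and demand. Given (a), part (b) follows from the known count of definite symmetric determinantal representations \cite{Vinnikov,HV,PSV}. Appendix~\ref{app:upper} includes a short proof of the bound, since (c) needs the same argument.

Regularity cannot be dropped. Take levels $(0,1,2)$ and $0\le y<1$, and set
\[
Q_{13}=Q_{31}=y,\quad Q_{12}=Q_{32}=1-y,\quad Q_{21}=Q_{23}=\tfrac{1+y}2.
\]
Each of these reversible sources has $\Lambda(\theta)=\theta-1+\sqrt{1+\theta^2}$, so they form a continuum of twins.

\subsection{Lower bound: One twin for every graph}

Let $T=S\setminus\{N-1\}$. There are $2^\gamma$ graphs with vertex set $T$, and we identify each with its set of edges.

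\begin{theorem}\label{thm:lower}
Fix $N\ge3$, levels $g_1<\dots<g_N$ and $K>1$. There are targets $\delta_1,\dots,\delta_{N-2}\in(0,1/K)$ and a nonempty open set $\mathcal U\subset\Rev$ with the following properties. Every $Q\in\mathcal U$ is regular, has $m>g_{N-1}$, and has exactly $2^\gamma$ twins in $\Rev$. These can be labeled $Q^H$, by the graphs $H$ on $T$, so that:
\begin{enumerate}
\item[(a)] If $\{j,k\}\in H\setminus H'$, then $Q^H_{jk}Q^H_{kj}>K\,Q^{H'}_{jk}Q^{H'}_{kj}$.
\item[(b)] Let $k\le N-2$ and $g_k<d<g_{k+1}$. If $\{k,N\}\notin H$, then $B^H(\delta_k,d)=0$. If $\{k,N\}\in H$, then
\[
B^H(\delta_k,d)\ge\frac{d-g_k}{5N(g_N-g_k)}\cdot\frac{\log(1/\delta_k)}{\lambda(d)}.
\]
\end{enumerate}
\end{theorem}

So the bound of Theorem~\ref{thm:upper} is sharp, and it stays sharp after any null set of sources is discarded. By Theorem~\ref{thm:upper}(c), the twins have $2^\gamma$ different pre-factors at all but finitely many demands in $(g_1,g_2)$.

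Part (b) limits every sizing rule that sees only the levels and the decay rates. If the rule always meets the target, it must assign a fixed fraction of $\log(1/\delta_k)/\lambda(d)$ to some sources that need no battery. The fraction does not shrink as the targets do. Moreover, the $N-2$ demand ranges behave independently: knowing which case holds in all but one of them does not settle the last.

\textit{Connection with the three state example:} For $N=3$ there are two graphs on $T=\{1,3\}$. They record whether the source has substantial direct transitions between its highest and lowest levels, which is what separates $Q'$ from $Q$ in Section~\ref{sec:example}.

\subsection{Adding the marginal and the autocorrelation}

The twins separated in Theorem~\ref{thm:lower}(b) have different invariant distributions. This suggests taking the pre-factor from the marginal distribution, in the manner of \cite{EHLMW}, and perhaps also using the autocorrelation. The model of \cite{DNK} allows several states to share a level, and in that generality these additions do not suffice.

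\begin{theorem}\label{thm:marginal}
Let $0<\delta\le10^{-3}$ and $K>1$. There are two reversible sources with $81$ states, levels in $\{0,1,\dots,8\}$ and mean $4$ that are twins, have the same marginal distribution and autocovariance function of generation, and satisfy
\[
B_-(\delta,5/2)>K\,B_+(\delta,5/2),
\]
where $B_+$ and $B_-$ are their required capacities.
\end{theorem}

The proof, in Appendix~\ref{app:marginal}, combines four chains from the three state example.

\subsection*{Proof of Theorem~\ref{thm:lower}}

The idea is as follows. For a nearly diagonal matrix, the curve $f=0$ is close to a union of $N$ lines. At the crossing of lines $j$ and $k$, the polynomial sees the square of an effective coupling between the two states. We arrange for this coupling to be the direct entry minus a positive contribution that passes through state $N-1$. Its sign can then be reversed while the direct entry stays positive, independently for each pair in $T$.

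Put $o=N-1$ and $\omega_i=h^{2|i-o|}$, where $h>0$ is small. Let $\Phi$ be the map $A\mapsto f_A$ from real symmetric matrices to real polynomials with leading form $\prod_i(\eta-g_i\theta)$. Both spaces have dimension $N(N+1)/2$.

\begin{lemma}\label{lem:construct}
There are constants $a_1,\dots,a_N$ such that the following holds for all small $h$. For each graph $H$ on $T$ there is a symmetric matrix $M^H$ with diagonal entries $a_i$ and off-diagonal entries $\omega_i\omega_jx^H_{ij}>0$, where\footnote{We write $u\asymp v$ if $u/v$ stays between two positive constants as $h\to0$. The constants may depend on the levels.}
\[
x^H_{ij}\asymp\begin{cases}h&\text{if }i,j\in T\text{ and }\{i,j\}\notin H,\\1&\text{otherwise.}\end{cases}
\]
The polynomial $f_{M^H}$ does not depend on $H$, and the derivative of $\Phi$ is invertible at every $M^H$.
\end{lemma}

The largest eigenvalue $\rho$ of $G+h^2M^H$ is determined by $f_{M^H}$, so it does not depend on $H$. Define
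\[
A^H=G+h^2M^H-\rho I,
\]
and let $Q^H\in\Rev$ be given by \eqref{eq:doob}. Then
\begin{equation}\label{eq:affine}
f_{A^H}(\theta,\eta)=h^{2N}f_{M^H}\big(h^{-2}(\theta+1),\,h^{-2}(\eta+\rho)\big),
\end{equation}
so the $Q^H$ are twins.

\begin{lemma}\label{lem:estimates}
As $h\to0$, we have $\Lambda(-1)\to-g_N$. For $k\le N-2$, we have $q_k\to g_N-g_k$ and
\[
\pi^H_k\asymp h^{4(N+1-k)}\,(x^H_{kN})^2.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. Set $\delta_k=h^{4(N+1-k)+1}$, which is below $1/K$ for small $h$. Since $Q^H_{jk}Q^H_{kj}=(A^H_{jk})^2$, the ratio of the products in (a) is of order $h^{-2}$. So (a) holds for small $h$, and the $Q^H$ are distinct.

If $\{k,N\}\notin H$, Lemma~\ref{lem:estimates} gives $\sum_{j\le k}\pi^H_j=O(h\delta_k)$. If $\{k,N\}\in H$, it gives $\log(\pi^H_k/\delta_k)=\log(1/h)+O(1)$, while $\log(1/\delta_k)\le(4N+1)\log(1/h)$. We may therefore fix $h$ so small that
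\begin{align}
&\Lambda(-1)<-g_{N-1},\label{eq:s1}\\
&\textstyle\sum_{j\le k}\pi_j^H<\delta_k&&\text{if }\{k,N\}\notin H,\label{eq:s2}\\
&\frac{\log(\pi^H_k/\delta_k)}{q_k}>\frac{\log(1/\delta_k)}{5N(g_N-g_k)}&&\text{if }\{k,N\}\in H.\label{eq:s3}
\end{align}
By convexity, \eqref{eq:s1} gives $m>g_{N-1}$, and $\lambda(d)>1$ for $g_1<d<g_{N-1}$. Part (b) now follows from \eqref{eq:elementary}, \eqref{eq:s2} and \eqref{eq:s3}.

It remains to pass to an open set. The change of variables in \eqref{eq:affine} is affine and invertible, so $\Phi$ is a local diffeomorphism at each $A^H$. Hence, if $Q\in\Rev$ is close to one of the $Q^H$, then close to \emph{each} $A^H$ there is a symmetric matrix with polynomial $f_Q$. It has positive off-diagonal entries and largest eigenvalue $0$, so it defines a twin of $Q$. The strict inequalities (a) and \eqref{eq:s1}--\eqref{eq:s3} persist by continuity. Let $\mathcal U$ consist of the regular matrices in a small open neighborhood of this kind. By Theorem~\ref{thm:upper}, $\mathcal U$ is open and nonempty, and its members have no further twins in $\Rev$. \hfill$\square$

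\section{Case Study}\label{sec:case}

We give a numerical instance of the three state example and then turn to the levels used in \cite{DNK}. No wind data are used here.

\subsection{Battery sizing for a pair of twins}

In Section~\ref{sec:example}, take $\ell=10$, $q_i=1$, $\alpha=0.09$ and $\alpha'=0.9$. Both sources have mean $5.05$. At $d=1/2$, the eigenvalues of $R^{-1}Q^\top$ are the roots of $s(9.1-0.25s-2.375s^2)$, so $\lambda\approx1.9055$. Solving \eqref{eq:ode} gives the pre-factors $c\approx0.0438$ and $c'\approx0.4288$, and the following capacities.
\begin{center}
\begin{tabular}{c|ccc}
$\delta$&$B$&$B'$&$\log(1/\delta)/\lambda$\\\hline
$0.05$&$0$&$1.13$&$1.57$\\
$0.01$&$0.78$&$1.97$&$2.42$\\
$0.001$&$1.98$&$3.18$&$3.63$
\end{tabular}
\end{center}
At $\delta=10^{-3}$, any rule based on decay rates that is safe for $Q'$ oversizes the battery of $Q$ by about $60\%$ or more.

\subsection{Twenty bins}

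The model in \cite{DNK} has $N=20$ distinct levels, so $\gamma=171$. For almost every reversible model on these levels, exact decay rates at $400$ demands leave at most $2^{171}$ reversible candidates with twenty states. On an open set of models they leave exactly that many.

The bins in \cite{DNK} are chosen to have roughly equal probabilities, whereas the sources built above spend most of their time in the top state. The maximal count does not depend on this feature. To show this, we use the following known result \cite{Vinnikov,HV,PSV}. \emph{If $G$ has distinct diagonal entries, $A$ is real symmetric and the complex projective curve $f_A=0$ is smooth, then the real symmetric matrices with polynomial $f_A$ form exactly $2^\gamma$ classes under conjugation by diagonal sign matrices.}

\begin{proposition}
Fix $N\ge3$ distinct levels and a positive probability vector $p$. Let $Q^*_{ij}=p_j$ for $i\ne j$. Every regular $Q\in\Rev$ sufficiently close to $Q^*$ has exactly $2^\gamma$ twins in $\Rev$.
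\end{proposition}
\begin{IEEEproof}
The symmetrization of $Q^*$ is $A^*=\psi\psi^\top-I$, with $\psi_i=\sqrt{p_i}$. Let $A_n\to A^*$ and $f_{A_n'}=f_{A_n}$, where all matrices are real symmetric. Then $A_n'$ has the eigenvalues of $A_n$ and, by \eqref{eq:expand} below, its diagonal. So $(A_n')$ is bounded, and for any limit point $A'$, the matrix $A'+I$ is positive semidefinite of rank one with diagonal $p$. Thus $A'$ is a sign conjugate of $A^*$. It follows that near $Q^*$ each of the $2^\gamma$ classes contains a matrix with positive off-diagonal entries, and hence a twin. Theorem~\ref{thm:upper}(b) excludes any others.
\end{IEEEproof}

These twins are close to one another, so this proposition concerns only the count and makes no claim about battery sizes.

\section{Concluding Remarks}

For almost every reversible source with distinct levels, the decay rates determine the model, within its class, up to at most $(N-1)(N-2)/2$ bits. On an open set of sources all of these bits are missing, and some of them decide whether a battery is needed at all. An exact correction to the sizing rule of \cite{DNK} must therefore use more than decay rates.

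The sources behind Theorem~\ref{thm:lower} have widely separated transition rates, and the targets there are very small. We have also shown a large effect on the battery size for only $N-2$ of the missing bits. It would be interesting to know whether order $N^2$ of them can have such an effect, and how many twins a reversible model fitted to wind data has. We also do not know whether Theorem~\ref{thm:marginal} has an analogue with distinct levels.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For any matrix $A$, expanding the determinant gives
\begin{equation}\label{eq:expand}
f_A=\prod_i(\eta-g_i\theta-A_{ii})+(\text{terms of degree}\le N-2).
\end{equation}
The part of degree $N$ determines the levels. The part of degree $N-1$ is $-\sum_iA_{ii}\prod_{j\ne i}(\eta-g_j\theta)$. When the levels are distinct, this is an injective linear function of the diagonal.

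Let $Q$ be regular, let $f=f_Q$, and let $C$ be the projective closure of $\{f=0\}$. It has $N$ distinct points at infinity, at which $\eta/\theta=g_i$, and these points are smooth. So $C$ is a smooth plane curve of degree $N$. Hence $f$ is irreducible and $C$ is a connected compact Riemann surface of genus $\gamma$.

For a real symmetric $A$ with $f_A=f$, put $W=\adj(\eta I-\theta G-A)$. Since $\partial_\eta f=\tr W$ and $\partial_\theta f=-\tr(GW)$, regularity shows that $W\ne0$ at each finite point of $C$. There $W$ is symmetric of rank one, so some $W_{jj}$ is nonzero, and
\begin{equation}\label{eq:rankone}
W_{1j}^2=W_{11}W_{jj}\qquad\text{for all }j.
\end{equation}
The same holds for $\theta^{1-N}W$ at the points at infinity, where it equals $\adj(g_iI-G)$. The nonzero polynomial $W_{11}$ has degree $N-1$, so it does not vanish identically on $C$.

For real $\theta$, the roots $\eta$ of $f$ are the eigenvalues of $A+\theta G$. They are real, and they are simple because $W\ne0$. If $\phi$ is a corresponding real unit eigenvector, then
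\begin{equation}\label{eq:proj}
W/\partial_\eta f=\phi\phi^\top.
\end{equation}

The next two lemmas are classical in substance \cite{Dixon,Vinnikov}. Primes refer to a second real symmetric matrix $A'$ with $f_{A'}=f$.

\begin{lemma}\label{lem:rigid}
If $W'_{11}/W_{11}=\sigma^2$ for a meromorphic function $\sigma$ on $C$, then $A'=JAJ$ for a diagonal sign matrix $J$.
\end{lemma}
\begin{IEEEproof}
Define $Z_{jk}=W'_{1j}W_{1k}/(\sigma W_{11})$. By \eqref{eq:rankone}, $Z_{jk}^2=W'_{jj}W_{kk}$. So $Z$ is holomorphic on the finite part of $C$ and is $O(|\theta|^{N-1})$ at infinity. Where the roots of $f(\theta,\cdot)$ are simple, put
\[
J(\theta)=\sum_{\eta:\,f(\theta,\eta)=0}\frac{Z(\theta,\eta)}{\partial_\eta f(\theta,\eta)}.
\]
Near any finite point of the smooth curve, $Z$ extends holomorphically to a neighborhood in $\mathbb C^2$. The roots near that point then contribute $(2\pi \mathrm i)^{-1}\oint (Z/f)\,d\eta$, which is holomorphic in $\theta$. Thus $J$ extends to an entire function. As $|\theta|\to\infty$, the $N$ roots are asymptotic to the $g_i\theta$, so $|\partial_\eta f|$ has exact order $|\theta|^{N-1}$ at each of them. Hence $J$ is bounded, and so constant.

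For all but finitely many real $\theta$, \eqref{eq:proj} gives $\sigma=\pm\phi_1'/\phi_1$ at every root, and therefore $J=\sum_\eta\pm\phi'\phi^\top$. So $J$ is orthogonal and $J(A+\theta G)=(A'+\theta G)J$. It follows that $JA=A'J$ and $JG=GJ$. The levels are distinct, so $J$ is diagonal.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Up to conjugation by diagonal sign matrices, at most $2^\gamma$ real symmetric matrices have polynomial $f$.
\end{lemma}
\begin{IEEEproof}
Let $C_+$ consist of the points of $C$ with $\operatorname{Im}\theta\ge0$ or $\theta=\infty$. Over $\mathbb R\cup\{\infty\}$, the map $\theta$ is unramified and all points of $C$ are real. So $C_+$ is a compact surface with boundary, and complex conjugation exhibits $C$ as its double. Thus $C_+$ is connected and has Euler characteristic $1-\gamma$. Its fundamental group is free of rank $\gamma$ and has $2^\gamma$ homomorphisms to $\{\pm1\}$.

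By \eqref{eq:rankone}, used with a nonvanishing $W_{jj}$, every ratio $W'_{11}/W_{11}$ has even order at every point of $C$. Continuing its square root around loops in $C_+$ therefore defines such a homomorphism. Fix a reference matrix for the denominator, and assign to each matrix the resulting homomorphism.

If $A$ and $A'$ receive the same one, then $W'_{11}/W_{11}$ has a single-valued meromorphic square root on $C_+$. By \eqref{eq:proj}, this root is real on the boundary, away from its poles. It extends to $C$ by Schwarz reflection, and Lemma~\ref{lem:rigid} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The symmetric matrices whose curve is singular are the zeros of a polynomial, namely the discriminant of the homogenization of $f_A$. This zero set is invariant under adding multiples of $I$. It therefore suffices, for the first assertion, to find one smooth curve. By Lemma~\ref{lem:construct}, whose proof does not use this theorem, the image of $\Phi$ contains $f_{M^H}+t$ for all small real $t$. A polynomial has finitely many critical values, so one of these curves is smooth.

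(a) The origin and the $N^2$ points $(-\lambda(d),-d\lambda(d))$ are distinct zeros of the polynomials of both sources. By B\'ezout's theorem, the irreducible polynomial $f$ divides the other one. That polynomial has degree at most $N$ and is monic in $\eta$, so it equals $f$. Now use \eqref{eq:expand}.

(b) By (a), every twin in $\Rev$ has polynomial $f$. A class under sign conjugation contains at most one matrix with nonnegative off-diagonal entries. Apply Lemma~\ref{lem:count}.

(c) Here state $1$ is the only deficit state. With $A$ the symmetrization of $Q$, \eqref{eq:ode} gives
\[
\LOLP(b,d)=\pi_1\big/\big(e^{bR^{-1}A}\big)_{11}.
\]
Suppose that $Av=sRv$ with $s\ne0$ and $v\ne0$. Since $A$ is negative semidefinite and $Av\ne0$, we have $s\,v^*Rv=v^*Av<0$. So $s$ is real, and $v^*Rv<0$ if $s>0$. Eigenvectors for different eigenvalues are $R$-orthogonal, and $R$ has only one negative entry. Hence $\lambda=\lambda(d)$ is the only positive eigenvalue of $R^{-1}A$.

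Its eigenspace is spanned by the unit Perron vector $\phi$ of $A-\lambda G$, and $\phi^\top R$ is a left eigenvector. As $\phi^\top R\phi=\Lambda'(-\lambda)-d$ is negative, the eigenvalue is simple, with spectral projection $\phi\phi^\top R/(\phi^\top R\phi)$. Therefore
\[
c(d)=\frac{d-\Lambda'(-\lambda)}{d-g_1}\cdot\frac{\pi_1}{\phi_1^2}.
\]
The same formula holds for every twin, with the same first factor. For two different twins, let $u=W'_{11}/W_{11}$. By \eqref{eq:proj}, the ratio of their pre-factors is $u(0,0)/u(-\lambda,-d\lambda)$. By Lemma~\ref{lem:rigid}, $u$ is not constant. So $W'_{11}-u(0,0)W_{11}$, which has degree at most $N-1$, has at most $N(N-1)$ zeros on $C$. One of them is the origin, and distinct demands give distinct points other than the origin.
\end{IEEEproof}

\section{Construction of the Twins}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:construct}}

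Write $L_i=\eta-g_i\theta-a_i$, and let $p_{ij}$ be the point where $L_i=L_j=0$. Take $a_j=g_j^2$ for $j\in T$. For distinct $j,k,l\in T$, this gives $L_l(p_{jk})=-(g_l-g_j)(g_l-g_k)\ne0$. Take $a_o$ so large that $L_o(p_{jk})<0$ for all distinct $j,k\in T$, and put
\[
t_{jk}=-1/L_o(p_{jk})>0.
\]
Then no three of the $N$ lines meet in a point.

The product $\prod_{l\ne i,j}L_l$ is nonzero at $p_{ij}$ and vanishes at every other crossing. There are $N(N-1)/2$ crossings, which is also the dimension of the space of polynomials of degree at most $N-2$. So such a polynomial is determined by its values at the crossings, as in \cite{CY}. By \eqref{eq:expand}, two matrices with diagonal $(a_i)$ have the same polynomial as soon as their polynomials agree at every $p_{ij}$.

Let $M$ have diagonal $(a_i)$ and off-diagonal entries $\omega_i\omega_jx_{ij}$, with unknowns $x_{ij}=x_{ji}$. Define
\[
E_{ij}(x,h)=\frac{f_M(p_{ij})}{\omega_i^2\omega_j^2\prod_{l\ne i,j}L_l(p_{ij})}.
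\]
At $p_{ij}$, the $i$th and $j$th diagonal entries of $\eta I-\theta G-M$ vanish. Divide row and column $i$ by $\omega_i$, and row and column $j$ by $\omega_j$. All entries remain polynomials in $(x,h)$, so $E_{ij}$ is a polynomial. Every off-diagonal entry with an index outside $\{i,j,o\}$ is still divisible by $h^2$. Modulo $h^2$, the determinant is thus a $2\times2$ or $3\times3$ minor times diagonal entries. Recalling that $\omega_o=1$, we obtain, for distinct $j,k\in T$,
\begin{align*}
E_{jo}&\equiv-x_{jo}^2&&\pmod{h^2},\\
E_{jk}&\equiv x_{jk}\,(2t_{jk}x_{jo}x_{ko}-x_{jk})&&\pmod{h^2}.
\end{align*}

Consider the system
\begin{equation}\label{eq:system}
E_{jo}(x,h)=-1,\qquad E_{jk}(x,h)=h.
\end{equation}
At $h=0$, each graph $H$ gives a solution: take $x_{jo}=1$, take $x_{jk}=2t_{jk}$ on the edges of $H$, and take $x_{jk}=0$ elsewhere. At this solution the Jacobian in $x$ is triangular, with diagonal entries $-2$ and $\pm2t_{jk}$. The implicit function theorem gives solutions $x^H(h)$, analytic near $h=0$, at which the Jacobian stays invertible.

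For $\{j,k\}\notin H$, the second equation of \eqref{eq:system} gives
\[
x^H_{jk}=\frac{h}{2t_{jk}}+O(h^2).
\]
All other coordinates have positive limits. This proves positivity and the stated orders. The right sides of \eqref{eq:system} do not depend on $H$, so neither does $f_{M^H}$.

Finally, consider a symmetric perturbation in the kernel of the derivative of $\Phi$ at $M^H$. Its diagonal is zero by \eqref{eq:expand}. Its off-diagonal part is then zero because the Jacobian of $(E_{ij})$ is invertible. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:estimates}}

The matrices $M^H$ are bounded as $h\to0$, so $\rho=g_N+O(h^2)$. Hence $q_k=\rho-g_k-h^2a_k\to g_N-g_k$, which is positive for $k<N$. Also, $\Lambda(-1)$ is the largest eigenvalue of $h^2M^H-\rho I$, and this tends to $-g_N$.

Normalize the Perron vector of $A^H$ by $\psi_N=1$, and let $\xi=\sum_{j<N}\omega_j\psi_j$. For $k<N$, the equation $A^H\psi=0$ and $\omega_N=h^2$ give
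\[
q_k\psi_k=h^2\omega_k\sum_{j\ne k}x^H_{kj}\omega_j\psi_j=h^2\omega_k\big(h^2x^H_{kN}+O(\xi)\big).
\]
Multiplying by $\omega_k/q_k$ and summing yields $\xi=O(h^4)+O(h^2)\xi$, so $\xi=O(h^4)$. Therefore
\[
q_k\psi_k=h^4\omega_k\big(x^H_{kN}+O(h^2)\big).
\]
Since $x^H_{kN}$ is at least of order $h$, we get $\psi_k\asymp h^4\omega_kx^H_{kN}$. In particular $\sum_i\psi_i^2\to1$. The claim now follows from \eqref{eq:doob} and $\omega_k=h^{2(N-1-k)}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:marginal}}\label{app:marginal}

Put $\epsilon=\sqrt{3\delta}<0.055$. In Section~\ref{sec:example}, take $\ell=2$, $(q_1,q_2,q_3)=(2-\epsilon,1,\epsilon)$, $\alpha=\epsilon/4$ and $\alpha'=1/2$. The formulas for the invariant distributions give
\[
\pi_1\le\epsilon^2/7,\qquad \pi_3\ge0.9,\qquad \pi_1'\ge\epsilon/4.3.
\]
Let $X$ and $X'$ be independent stationary chains with rate matrices $Q$ and $Q'$, and let $V(t)=g_{X(t)}-g_{X'(t)}$. Because $Q$ and $Q'$ are twins, $V$ has mean zero, and its scaled cumulant generating function $\Lambda_V(\theta)=\Lambda(\theta)+\Lambda(-\theta)$ is even. With $\tilde V$ an independent copy of $V$ and $n$ a large integer, define
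\[
Y_\pm(t)=4\pm\big(V(t)-\tilde V(nt)\big).
\]
Both sources are driven by a product of four reversible three state chains. Their marginals agree because $V(0)-\tilde V(0)$ is symmetric, and their autocovariances agree because $Y_-=8-Y_+$. Both have scaled cumulant generating function $4\theta+(1+n)\Lambda_V(\theta)$, so they are twins.

Take $d=5/2$, and let $\LLR$ be the long run rate at which demanded energy goes unserved. Every deficit rate lies between $1/2$ and $5/2$, so
\begin{equation}\label{eq:llr}
\tfrac25\,\LLR\le\LOLP\le2\,\LLR.
\end{equation}
Over any time interval, a battery of capacity $b$ leaves unserved at least the net deficit of that interval minus $b$.

\emph{The source $Y_-$.} Its net generation is $3/2-V(t)+\tilde V(nt)$. The event that $V=2$ throughout $[0,1/10]$ has probability $\pi_3\pi_1'e^{-1/5}\ge\epsilon e^{-1/5}/5$, because $q_1+q_3=2$. Given this event, the net deficit of the interval has mean $1/20$. So, for every $n$ and every $b\le1/100$,
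\[
\LOLP_-(b,d)\ge\frac25\cdot10\cdot\frac{\epsilon e^{-1/5}}5\Big(\frac1{20}-\frac1{100}\Big)>\frac{\epsilon}{40}>\delta.
\]
Thus $B_-(\delta,d)\ge1/100$.

\emph{The source $Y_+$.} Its net generation is the sum of $r_1(t)=V(t)+1$ and $r_2(t)=1/2-\tilde V(nt)$. Start with a full battery. All loss of load occurs in disjoint intervals on which the battery goes from full to empty without spilling energy. On such an interval, the unserved energy equals
\[
-\int(r_1+r_2)-b\ \le\ \int\max(-r_1,0)+\Big(-\int r_2-b\Big).
\]
The last bracket is at most the energy left unserved, on the same interval, by a battery of capacity $b$ fed by $r_2$ alone. Also, $\max(-r_1,0)$ is the indicator of $\{V=-2\}$, an event of probability at most $\pi_1$. Summing over the intervals and rescaling time gives
\[
\LLR_+(b)\le\pi_1+\LLR_0(nb),
\]
where $\LLR_0$ refers to the net generation $1/2-\tilde V(t)$. That process has positive drift, so $\LLR_0(nb)\to0$ as $n\to\infty$ by \cite[Theorem~2]{DNK}. By \eqref{eq:llr}, for each $b>0$,
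\[
\limsup_{n\to\infty}\LOLP_+(b,d)\le2\epsilon^2/7<\delta.
\]
Hence $B_+(\delta,d)\to0$ as $n\to\infty$, and the theorem follows on taking $n$ large. \hfill$\square$

\end{document}
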